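\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\Lb}{\mathbf L}
\newcommand{\Dr}{\Delta_\varrho}
\newcommand{\cF}{\mathcal F}
\newcommand{\cE}{\mathcal E}
\newcommand{\cC}{\mathcal C}
\newcommand{\cU}{\mathcal U}
\newcommand{\sN}{\mathsf N}
\newcommand{\one}{\mathbf 1}
\newcommand{\dd}{\,\mathrm d}

\title{Edge eigenvalues of Gaussian random geometric graphs:\\ a short proof and a correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit a theorem of Ding and Hu on sparse random geometric graphs with Gaussian vertices. In its original form, it asserts that the first eigenvalues of the scaled random-walk Laplacian above a small threshold converge, in order, to the positive eigenvalues of an Ornstein--Uhlenbeck operator. We show that this is false in all sufficiently high dimensions, because nearly critical percolation clusters in the tail of the sample create additional eigenvalues. What holds in every dimension is the form given in the authors' revision, which allows such eigenvalues. We prove that form, with its rate and under weaker hypotheses, in about two pages, using a partition into cliques, Taylor's formula and one conditional second moment. We also prove the original form in dimension one. In the remaining dimensions we leave the original form undecided.
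\end{abstract}

\section{Introduction}

A random geometric graph (RGG) joins the points of a random sample that lie close to one another \cite{Pen}. The bottom of its Laplacian spectrum reflects the sampling distribution, and for this reason it is used in clustering and manifold learning.

Given i.i.d.\ points $x_1,\dots,x_n\in\R^d$, a radius $r=r_n$, an exponent $1\le p\le\infty$ and a positive function $g$ on $[0,1]$, put
\[
h(z)=\one(\|z\|_p\le1)\,g(\|z\|_p),\qquad K_{ij}=h\Big(\frac{x_i-x_j}{r}\Big),\qquad D_i=\sum_{j=1}^nK_{ij}.
\]
With $\mathbf K=(K_{ij})$ and $\mathbf D=\operatorname{diag}(D_i)$, the scaled random-walk Laplacian is
\begin{equation}\label{eq:L}
\Lb=\frac{2m_0}{m_2r^2}\,(\mathbf I-\mathbf D^{-1}\mathbf K),\qquad m_0=\int h(z)\dd z,\quad m_2=\int z_1^2h(z)\dd z .
\end{equation}
This paper concerns the edge eigenvalues of $\Lb$, meaning those of order one, when the sample is Gaussian and $r\to0$.

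\subsection{Some related results}

For densities bounded above and below on a compact manifold, the edge eigenvalues converge to those of a weighted Laplacian \cite{CT,GGHS}. A Gaussian density is not bounded below, and in its tail the graph breaks into many components.

Ding and Hu \cite{DH1} treated the Gaussian case. They discard the eigenvalues below a small constant and assert that the following ones converge in order; see \eqref{eq:orig} below. Their argument smooths the kernel, extends $\Lb$ to an operator on functions, expands in Hermite series, truncates the tail and counts eigenvalues by contour integrals. The exclusion of additional eigenvalues, in Steps two and three of \cite[Section 4.2]{DH1}, has a gap. An estimate proved for a fixed eigenfunction is applied to one extracted from an infinite trace, whose index may grow with $n$.

The revised version \cite{DH2} is the work closest to ours. It widens the range of $r$ and gives a rate. It also lets the number of discarded eigenvalues depend on the limit being approximated, so that additional eigenvalues are no longer excluded. Its proof works in the degree-weighted inner product, and combines a Hermite decomposition and a bias--variance analysis with a counting argument.

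\subsection{Our contributions}

Theorem \ref{thm:main} contains the main theorem of \cite{DH2}, as well as the bound of \cite{DH1} on the number of discarded eigenvalues. From \cite{DH2} we take the use of Hermite polynomials as approximate eigenvectors in the degree-weighted inner product. The simplification is in the estimates. After conditioning on the number of neighbours of a vertex, a single inequality bounds the residual at every location, however small the density. This needs no series expansion, no auxiliary operator and no separate treatment of the tail.

The statement of \cite{DH1} cannot be proved at full strength, since Theorem \ref{thm:high} disproves it for all large $d$. Theorem \ref{thm:one} proves it in full for $d=1$. No result of \cite{DH1,DH2} is used.

Section \ref{sec:results} states the results and Section \ref{sec:spec} recalls the limiting spectrum. Section \ref{sec:proof} is the whole proof of Theorem \ref{thm:main}. Sections \ref{sec:one} and \ref{sec:high} prove the other two theorems. The appendix lists the facts from percolation theory that the counterexample needs.

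\medskip
\noindent\textbf{Conventions.} Positive constants $c,C$ do not depend on $n$ and may vary between occurrences. We write $a\lesssim b$ for $a\le Cb$, $a\asymp b$ for $a\lesssim b\lesssim a$, and $a\ll b$ for $a/b\to0$. ``With high probability'' (w.h.p.) means with probability tending to one, and $o_\P(1)$ denotes a quantity tending to zero in probability. The symbol $|\cdot|$ denotes Euclidean norm or cardinality. A function $f$ on $\R^d$ is also regarded as the vector $(f(x_i))_{i\le n}$.

\section{Main results and proof strategy}\label{sec:results}

\subsection{Main results}

Fix $d$ and $\Sigma=\operatorname{diag}(\sigma_1^2,\dots,\sigma_d^2)$ with all $\sigma_i>0$, and let the $x_i$ have the density $\varrho$ of $\mathcal N_d(0,\Sigma)$. We assume throughout that $g$ is measurable, possibly depending on $n$, and that
\begin{equation}\label{eq:ass}
c\le g\le C\ \text{ on }[0,1],\qquad r^2\log n\to0,\qquad nr^{d+2}\to\infty .
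\end{equation}
The limit operator is $\Dr f=-\varrho^{-2}\operatorname{div}(\varrho^2\nabla f)$ on $\cF=L^2(\varrho^2\dd x)$, with eigenvalues $0=\mu_1<\mu_2\le\cdots$. Let $\lambda_1\le\dots\le\lambda_n$ be the eigenvalues of $\Lb$, let $\sN(\mathcal I)$ be the number of them in an interval $\mathcal I$, and put
\[
\gamma_n=r^2+(nr^{d+2})^{-1/2}.
\]

The main theorem of \cite{DH1} assumes in addition that $g\in C^2$ and $n^{-1/(d+4)+\epsilon}\ll r\ll n^{-\epsilon}$ for a small $\epsilon>0$. It fixes $M\ge1$ and $0<\delta<\min_i\sigma_i^{-2}$, and sets $K_0=\sN([0,\delta])$. It asserts that w.h.p.\ $K_0\le n^{1-2/((d+2)^2+\eta)}$ for a small $\eta>0$, and
\begin{equation}\label{eq:orig}
\lambda_{K_0+k}=\mu_{k+1}+o(1),\qquad k=1,\dots,M .
\end{equation}

\begin{theorem}\label{thm:main}
Assume \eqref{eq:ass}. For each fixed $\Lambda>0$, w.h.p.
\begin{equation}\label{eq:count}
\sN([0,\Lambda])\le Cr^{-d}(\log n)^{d/2}.
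\end{equation}
If $\mu$ is an eigenvalue of $\Dr$ of multiplicity $m$ and $\theta_n\gg\gamma_n$, then w.h.p.
\begin{equation}\label{eq:main}
\sN\big((\mu-\theta_n,\mu+\theta_n)\big)\ge m .
\end{equation}
\end{theorem}

\begin{remark}
For the radii of \cite{DH1}, \eqref{eq:count} gives $K_0\lesssim n^{1-4/(d+4)}(\log n)^{d/2}\ll n^{1-2/(d+2)^2}$. This implies the bound on $K_0$ asserted there.

Theorem 2.2 of \cite{DH2} assumes $n^{-(1-2\epsilon)/(d+2)}\ll r\ll n^{-\epsilon/2}$, which says exactly that $\gamma_n\ll\theta_n:=n^{-\epsilon}$. It replaces $K_0$ by
\[
K_0(k)=\sN([0,\mu_{k+1}-\theta_n])-a_k,\qquad a_k=\#\{j:0<\mu_j<\mu_{k+1}\},
\]
and states that w.h.p.\ $K_0(k)\lesssim r^{-d}(\log n)^{d/2}$ and $\lambda_{K_0(k)+k}=\mu_{k+1}+O(n^{-\epsilon})$ for $k\le M$. The first claim follows from \eqref{eq:count}. The second follows from \eqref{eq:main}, because $k-a_k$ lies between $1$ and the multiplicity of $\mu_{k+1}$.
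\end{remark}

Beyond Theorem \ref{thm:main}, statement \eqref{eq:orig} claims that $\Lb$ has no other eigenvalues of order one. Whether this holds depends on the dimension.

\begin{theorem}\label{thm:one}
Let $d=1$ and assume \eqref{eq:ass}. Fix $M\ge1$ and $0<\delta<\mu_2$, and let $\theta_n\gg\gamma_n$. Then w.h.p.\ $|\lambda_{K_0+k}-\mu_{k+1}|<\theta_n$ for $k=1,\dots,M$. In particular, \eqref{eq:orig} holds.
\end{theorem}

\begin{theorem}\label{thm:high}
There is $d_0$ with the following property. Let $d\ge d_0$, $\Sigma=\mathbf I$, $p=2$, $g\equiv1$ and $r=n^{-\alpha}$ with $0<\alpha<1/(d+4)$. Then there are a constant $\Lambda$ and a sequence of values of $n$ along which $\sN([1,\Lambda])\to\infty$ in probability.
\end{theorem}

\begin{remark}
These data satisfy the hypotheses of \cite{DH1} for every $0<\delta<1$. Choose $M$ with $\mu_{M+1}>\Lambda+1$. Along the sequence, w.h.p.\ $\lambda_{K_0+M}\le\Lambda$, so \eqref{eq:orig} fails. We neither prove nor disprove \eqref{eq:orig} for $2\le d<d_0$.
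\end{remark}

\subsection{Proof strategy}

Since $\mathbf K$ is symmetric, $\Lb$ is self-adjoint for the inner product below, with the displayed quadratic form:
\begin{equation}\label{eq:form}
\langle u,v\rangle_n=\frac1{m_0n^2r^d}\sum_iD_iu_iv_i,\qquad
\cE(u):=\langle u,\Lb u\rangle_n=\frac1{m_2n^2r^{d+2}}\sum_{i,j}K_{ij}(u_i-u_j)^2 .
\end{equation}
A vector of bounded energy $\cE(u)$ is nearly constant on small cubes, since these are cliques. Counting the cubes gives \eqref{eq:count}. An eigenfunction of $\Dr$ is nearly an eigenvector of $\Lb$ in the norm $\|\cdot\|_n$, and the spectral theorem then gives \eqref{eq:main}.

Any further eigenvalue produces a vector whose mass escapes to infinity. For $d=1$ a Hardy inequality prevents this. For $d\ge2$ the local intensity of the sample crosses the percolation threshold on a large surface, as in gradient percolation \cite{SRG}. In high dimension, many of the finite clusters near that surface have relaxation time of order $r^{-2}$.

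\section{Spectrum of $\Dr$}\label{sec:spec}

We have $\Dr=-\Delta+\sum_i2\sigma_i^{-2}z_i\partial_i$ in the coordinates $z=(z_1,\dots,z_d)$. The Hermite polynomials satisfy $-H_k''(t)+2tH_k'(t)=2kH_k(t)$ and form an orthogonal basis of $L^2(e^{-t^2}\dd t)$ \cite[Chapter V]{Sze}. Hence the products $\prod_iH_{k_i}(z_i/\sigma_i)$, $k_i\ge0$, form an orthogonal basis of $\cF$ consisting of eigenfunctions, with eigenvalues $\sum_i2k_i/\sigma_i^2$. In particular, each eigenspace is a finite-dimensional space of polynomials.

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

\subsection{Bounding $K_0$}\label{sec:cells}

Let $s$ be the power of two in $(r/(4d),r/(2d)]$, and call the half-open cubes of the grid $s\mathbb Z^d$ \emph{cells}. Two points in the same cell, or in cells sharing a face, are at $\ell_p$ distance at most $r$. Let $N_Q$ be the number of sample points in a cell $Q$. Let $\bar u$ be the vector obtained from $u$ by averaging over each occupied cell.

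For a large constant $C_0$, w.h.p.\ the sample lies in the ball of radius $C_0\sqrt{\log n}$. This ball meets $O(r^{-d}(\log n)^{d/2})$ cells. By Bernstein's inequality and a union bound, w.h.p.\ all of them satisfy
\begin{equation}\label{eq:cells}
|N_Q-\E N_Q|\le\tfrac12\E N_Q+C\log n .
\end{equation}
Since $r\sqrt{\log n}\to0$, two of these cells at distance $O(r)$ have comparable values of $\E N_Q$. So for $x_i\in Q$,
\[
D_i\lesssim\E N_Q+\log n\lesssim N_Q+\log n\lesssim N_Q\log n .
\]
Now $N_Q\sum_{x_i\in Q}(u_i-\bar u_i)^2=\frac12\sum_{x_i,x_j\in Q}(u_i-u_j)^2$, and $K_{ij}\ge c$ within a cell. Summing over $Q$, we find that w.h.p.
\begin{equation}\label{eq:avg}
\|u-\bar u\|_n^2\le Cr^2(\log n)\,\cE(u)\qquad\text{for all }u\in\R^n .
\end{equation}
On the span of the eigenvectors with eigenvalue at most $\Lambda$, the right side is at most $\frac12\|u\|_n^2$ for large $n$. Thus $u\mapsto\bar u$ is injective on this span, whose dimension is therefore at most the number of occupied cells. This proves \eqref{eq:count}.\qed

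\subsection{Proof of \eqref{eq:main}}

We use the following proposition, which is proved in the next subsection.

\begin{proposition}\label{prop:key}
\textup{(i)} If $f_1,f_2$ are measurable and of at most polynomial growth, then $\langle f_1,f_2\rangle_n\to\langle f_1,f_2\rangle_\cF$ in probability.

\textup{(ii)} If $\varphi$ is a polynomial with $\Dr\varphi=\mu\varphi$, then $\E\|(\Lb-\mu)\varphi\|_n^2\lesssim\gamma_n^2$.
\end{proposition}

Apply the proposition and Markov's inequality to an orthonormal basis of the $\mu$-eigenspace of $\Dr$. W.h.p., every nonzero $\varphi$ in that space satisfies
\[
\|(\Lb-\mu)\varphi\|_n<\tfrac12\theta_n\|\varphi\|_\cF\le\theta_n\|\varphi\|_n .
\]
If $\Lb$ had fewer than $m$ eigenvalues in $(\mu-\theta_n,\mu+\theta_n)$, some such $\varphi$ would be orthogonal to all the corresponding eigenvectors. The spectral theorem would give $\|(\Lb-\mu)\varphi\|_n\ge\theta_n\|\varphi\|_n$, a contradiction.\qed

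\subsection{Proof of Proposition \ref{prop:key}}

(i) We have $\langle f_1,f_2\rangle_n=n^{-2}\sum_{i,j}Y_{ij}$ with $Y_{ij}=K_{ij}f_1(x_i)f_2(x_i)/(m_0r^d)$. The terms with $i=j$ contribute $O(1/(nr^d))$ in $L^1$. As $\varrho$ is bounded and Lipschitz, $\E Y_{12}=\langle f_1,f_2\rangle_\cF+O(r)$ and $\E Y_{12}^2\lesssim r^{-d}$. Only $O(n^3)$ pairs of terms share an index, so the off-diagonal part has variance $O(1/(nr^d))$, which tends to zero.

\medskip
(ii) We have $D_i((\Lb-\mu)\varphi)_i=\sum_jF(x_i,x_j)$, where
\[
F(x,y)=h\Big(\frac{y-x}r\Big)\Big[\frac{2m_0}{m_2r^2}\big(\varphi(x)-\varphi(y)\big)-\mu\varphi(x)\Big].
\]
Let $W=W(x)$ denote a function of the form $Ce^{C|x|}$, whose constant may vary. Every such function is integrable against $\varrho$. Fix $x$, and put $B=\{y:\|y-x\|_p\le r\}$ and $G(y)=(\varphi(x)-\varphi(y))\varrho(y)$. On $B$ we have $|F(x,\cdot)|\le W/r$ and $\varrho\ge\varrho(x)/W$, and the derivatives of $\varrho$ and $G$ of order at most four are bounded by $W\varrho(x)$.

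The function $h$ is invariant under permutations and sign changes of the coordinates, so Taylor's formula gives
\begin{align*}
\int h(z)G(x+rz)\dd z&=\tfrac12m_2r^2\Delta G(x)+O\big(r^4W\varrho(x)\big),\\
\int h(z)\varrho(x+rz)\dd z&=m_0\varrho(x)+O\big(r^2W\varrho(x)\big).
\end{align*}
At the point $x$ we have $\Delta G=-\varrho\Delta\varphi-2\nabla\varrho\cdot\nabla\varphi=\varrho\,\Dr\varphi=\mu\varrho\varphi$. The main terms in $\int F(x,y)\varrho(y)\dd y$ therefore cancel, leaving $O(r^{d+2}W\varrho(x))$. Since $\int_B\varrho\ge r^d\varrho(x)/W$,
\begin{equation}\label{eq:bias}
\big|\E[F(x,x_2)\mid x_2\in B]\big|\le r^2W .
\end{equation}

Now condition on $x_1=x$ and on the set of indices $j\ne1$ with $x_j\in B$, and let $N$ be its size. These $N$ points are i.i.d., with law $\varrho$ conditioned on $B$. Moreover $D_1\ge c(N+1)$, because $K_{11}=g(0)$. By \eqref{eq:bias} and the bound $|F|\le W/r$, the conditional expectation of $D_1^{-1}(\sum_jF(x_1,x_j))^2$ is at most
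\[
W\,\frac{(N+1)r^{-2}+N^2r^4}{N+1}\le W\,(r^{-2}+Nr^4).
\]
Finally $\E[N\mid x_1]\lesssim nr^d$, so
\[
\E\|(\Lb-\mu)\varphi\|_n^2=\frac1{m_0nr^d}\,\E\Big[\frac1{D_1}\Big(\sum_jF(x_1,x_j)\Big)^2\Big]\lesssim\frac1{nr^{d+2}}+r^4 .
\]
This proves the proposition, and with it Theorem \ref{thm:main}.\qed

\section{Proof of Theorem \ref{thm:one}}\label{sec:one}

We may assume $\theta_n\to0$. Fix $\Lambda>\mu_{M+1}$ outside the spectrum of $\Dr$. Take the span of the eigenvectors of $\Lb$ with eigenvalue in $[\delta,\Lambda]$. Let $\cU_n$ be the set of its unit vectors that are orthogonal, in $\langle\cdot,\cdot\rangle_n$, to every eigenfunction of $\Dr$ with eigenvalue in $[\delta,\Lambda]$.

If $\cU_n$ is empty, then $\Lb$ has at most as many eigenvalues in $[\delta,\Lambda]$ as $\Dr$. Those supplied by \eqref{eq:main} are then all of them, and the theorem follows. So it suffices to show that $\cU_n$ is empty w.h.p.

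Each $u\in\cU_n$ satisfies $\cE(u)\le\Lambda$. It is also orthogonal to the indicator of every component of the graph, since these indicators lie in $\ker\Lb$. We work on the events of Section \ref{sec:cells}, and all estimates are uniform in $u\in\cU_n$.

\subsection{Control of the bulk}

The next lemma holds in every dimension. It is a compactness argument in the spirit of \cite{GS}.

\begin{lemma}\label{lem:bulk}
For each fixed integer $R\ge1$, $\|u\one_{[-R,R)^d}\|_n=o_\P(1)$ for $u\in\cU_n$.
\end{lemma}

\begin{proof}
If $\varphi$ is an eigenfunction of $\Dr$ with eigenvalue $\mu\notin[\delta,\Lambda]$, the spectral theorem and Proposition \ref{prop:key}(ii) give
\[
|\langle u,\varphi\rangle_n|\le\frac{\|(\Lb-\mu)\varphi\|_n}{\operatorname{dist}(\mu,[\delta,\Lambda])}=o_\P(1).
\]
For the other eigenfunctions, $\langle u,\varphi\rangle_n=0$. The eigenfunctions span a dense subspace of $\cF$, so Proposition \ref{prop:key}(i) yields $\langle u,\one_J\rangle_n=o_\P(1)$ for every fixed cube $J$.

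Divide $[-R,R)^d$ into dyadic cubes $J$ of a fixed side $\ell$. For occupied cells $Q\sim Q'$ sharing a face, Jensen's inequality gives
\begin{equation}\label{eq:jensen}
(\bar u_Q-\bar u_{Q'})^2\le\frac C{N_QN_{Q'}}\sum_{x_i\in Q,\,x_j\in Q'}K_{ij}(u_i-u_j)^2 .
\end{equation}
Since $nr^d\gg\log n$, \eqref{eq:cells} shows that the cells in $[-R,R)^d$ have $N_Q\ge c_Rnr^d$ and $\|\one_Q\|_n^2\lesssim r^d$. The cells of $J$ form a grid of side $\ell/s$, whose Poincar\'e constant is at most $(\ell/s)^2$. Hence
\[
\sum_J\min_{a\in\R}\|(\bar u-a)\one_J\|_n^2\lesssim r^d\frac{\ell^2}{s^2}\sum_{Q\sim Q'\text{ in }[-R,R)^d}(\bar u_Q-\bar u_{Q'})^2\le C_R\ell^2\cE(u).
\]
By Pythagoras' theorem and \eqref{eq:avg},
\[
\|u\one_{[-R,R)^d}\|_n^2=\sum_J\Big(\min_{a\in\R}\|(u-a)\one_J\|_n^2+\frac{\langle u,\one_J\rangle_n^2}{\|\one_J\|_n^2}\Big)\le C_R\Lambda\ell^2+o_\P(1).
\]
As $\ell$ is arbitrarily small, the lemma follows.
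\end{proof}

\subsection{Control of the tail}

Now let $d=1$. We use a discrete Hardy inequality, as is customary for birth-and-death chains \cite{Mic}. The constants $c,C$ in this subsection do not depend on $R$. Let $Q_k=[ks,(k+1)s)$ and $N_k=N_{Q_k}$. All sums over cell indices are restricted to $R\le ks\le C_0\sqrt{\log n}$. Put
\[
\omega_k=\frac1{\max(1,N_{k-1}N_k)},\qquad v_k=\sum_{x_i\in Q_k}D_i,\qquad V_k=\sum_{l\ge k}v_l,\qquad
\Theta^2=\sum_{k,l}\omega_k\omega_lV_{\max(k,l)}^2 .
\]

\noindent\textbf{Step one: $\E\Theta^2\le Cr^{-4}R^{-2}$.}
Let $\nu_k=ns\varrho(ks)$ and $f_k=\nu_k^2+\nu_k^{1/4}$. The number of sample points within distance $r$ of $Q_k$ is binomial with mean $O(\nu_k)$, so its eighth moment is $O(\nu_k^8+\nu_k)$. Its square bounds $v_k$ up to a constant, whence $\|v_k\|_{L^4}\lesssim f_k$. Also $\|\omega_k\|_{L^4}\lesssim1/f_k$. This is clear if $\nu_k\le1$, and otherwise Chernoff's bound gives $\E\omega_k^4\lesssim\nu_k^{-8}+e^{-c\nu_k}$.

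For $k\le l$ we have $f_l/f_k\le(\nu_l/\nu_k)^{1/4}\le e^{-cs^2l(l-k)}$, and $s^2l\le1$. Summing geometric series,
\[
\|V_l\|_{L^4}\lesssim\frac{f_l}{s^2l},\qquad\sum_{k\le l}\|\omega_k\|_{L^4}\lesssim\frac1{f_l\,s^2l}.
\]
H\"older's inequality now gives $\E\Theta^2\lesssim\sum_{l\ge R/s}(s^2l)^{-3}\lesssim s^{-4}R^{-2}$.

\medskip
\noindent\textbf{Step two: the Hardy inequality.}
Let $u\in\cU_n$, and let $\bar u_k$ be its average on $Q_k$. Among the cells in $[R,R+1)$, choose $Q_{k_0}$ with $|\bar u_{k_0}|$ smallest. Then $|\bar u_{k_0}|\,\|\one_{[R,R+1)}\|_n\le\|\bar u\one_{[R,R+1)}\|_n$, so $\bar u_{k_0}=o_\P(1)$ by Lemma \ref{lem:bulk} and \eqref{eq:avg}.

Split the sample points in $\mathcal T=[k_0s,\infty)$ into maximal runs with gaps at most $r$. Every run except the first is a component of the graph. On each run, let $w$ be the constant equal to the value of $\bar u$ on its leftmost cell.

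If $Q_{k'},Q_k$, with $k'<k$, are consecutive occupied cells of a run, let $e_k^2$ be the sum of $K_{ij}(u_i-u_j)^2$ over $x_i,x_j\in Q_{k'}\cup Q_k$. Put $e_k=0$ for all other $k$. Then $|\bar u_k-\bar u_{k'}|\lesssim\sqrt{\omega_k}\,e_k$. For $k'=k-1$ this is \eqref{eq:jensen}. Otherwise $\omega_k=1$, and any two sample points of $Q_{k'}\cup Q_k$ are joined within this set by at most three edges. By telescoping and the Cauchy--Schwarz inequality,
\[
m_0n^2r\,\|(\bar u-w)\one_{\mathcal T}\|_n^2\lesssim\sum_lv_l\Big(\sum_{k\le l}\sqrt{\omega_k}\,e_k\Big)^2
=\sum_{k,l}\sqrt{\omega_k\omega_l}\,V_{\max(k,l)}e_ke_l\le\Theta\sum_ke_k^2 .
\]
As $\sum_ke_k^2\le2m_2n^2r^3\cE(u)$, we get $\|(\bar u-w)\one_{\mathcal T}\|_n^2\le C\Lambda r^2\Theta$. On every run but the first, $u$ is orthogonal to constants, so $\|u\one_{\mathcal T}\|_n\le\|(u-w)\one_{\mathcal T}\|_n+|\bar u_{k_0}|\,\|1\|_n$. With \eqref{eq:avg}, this gives
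\[
\|u\one_{[R+1,\infty)}\|_n^2\le C\Lambda r^2\Theta+o_\P(1).
\]

The left tail obeys the same bound with a variable $\Theta'$ distributed as $\Theta$. By Lemma \ref{lem:bulk}, the existence of a unit vector $u\in\cU_n$ thus forces $1\le C\Lambda r^2(\Theta+\Theta')+o_\P(1)$. Step one and Markov's inequality give $\limsup_n\P(\cU_n\ne\emptyset)\le C\Lambda^2R^{-2}$. Letting $R\to\infty$ completes the proof.\qed

\section{Proof of Theorem \ref{thm:high}}\label{sec:high}

In this section, points at Euclidean distance at most $1$ are joined by an edge. For a finite connected set $\cC\ni0$, define its moment of inertia and its relaxation time by
\[
I(\cC)=\sum_{x\in\cC}(1+|x|^2),\qquad
T(\cC)=\max_{\phi\text{ nonconstant}}\frac{\min_{a\in\R}\sum_{x\in\cC}D_x(\phi(x)-a)^2}{\sum_{\text{edges }\{x,y\}}(\phi(x)-\phi(y))^2}.
\]
Here $D_x$ counts $x$ and its neighbours, and $T(\{0\})=0$. If $|\cC|\ge2$, then $1/T(\cC)$ is the smallest positive eigenvalue of $\mathbf I-\mathbf D^{-1}\mathbf K$ on $\cC$.

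Under $\P_\beta$, let $\cC$ be the cluster of a point added at $0$ to a Poisson process of intensity $\beta$. Write $\beta_c$ for the critical intensity and $\chi=\E_\beta|\cC|$. All constants are uniform in $\beta\in[\beta_c/2,\beta_c)$.

\begin{proposition}\label{prop:slow}
For each sufficiently large $d$ there is a constant $A_0$ such that, for arbitrarily large $t$, some $\beta\in[\beta_c/2,\beta_c)$ satisfies
\[
\P_\beta\big(t<T(\cC)\le2t,\ I(\cC)\le A_0t\big)\ge t^{-3}.
\]
\end{proposition}

We first deduce the theorem, and prove the proposition in Section \ref{sec:slow}.

\subsection{Slow clusters in the Gaussian tail}

Let $d\ge38$ be large enough for Proposition \ref{prop:slow}, and take $t\to\infty$ and $\beta$ as provided there. Call a finite connected set $\cC\ni0$ \emph{slow} if $t<T\le2t$ and $I\le A_0t$. A connected set that contains $0$ and a point of norm $\ell$ meets every shell $j\le|x|<j+1$ with $0\le j\le\ell$, so it has $I\gtrsim\ell^3$. Hence there is $\ell\asymp t^{1/3}$ such that every slow set lies in the ball of radius $\ell-2$.

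Let $\kappa\in(0,1)$ be a constant to be chosen; the constants $c,C$ below do not depend on it. Take $n=\lceil(t/\kappa)^{1/(2\alpha)}\rceil$. Then $r^2t\le\kappa$, $r^2t\to\kappa$, and $\log n\le\alpha^{-1}\log t$ for large $t$. The rescaled sample $\{x_i/r\}$ has intensity
\[
f(x)=(2\pi)^{-d/2}nr^de^{-r^2|x|^2/2},
\]
and $\mathcal S=\{f=\beta\}$ is a sphere of radius $\rho\asymp r^{-1}\sqrt{\log n}$. A rescaled point lies in $\{|x|\ge\rho/2\}$ with probability $q=o(1)$. The laws $\operatorname{Bin}(n,q)$ and $\operatorname{Poisson}(nq)$ are within total variation distance $q$ \cite{BH}. So in this region we may replace the sample by a Poisson process of intensity $f$.

\medskip
\noindent\textbf{Step one: change of measure.}
Let $w$ be within distance $1/t$ of $\mathcal S$. Then $f(w+x)=\beta e^{\psi(x)}$, where
\[
\psi(x)=b-a\cdot x-\tfrac12r^2|x|^2,\qquad|b|\le1/t,\qquad|a|^2=r^4|w|^2\le C\kappa\,t^{-1}\log t .
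\]
Add a point at $w$ and translate it to $0$. Let $U$ be the closed $1$-neighbourhood of a finite connected set $\cC\ni0$. This set is the cluster of $0$ exactly when its points are present and $U$ contains no other point. By the Mecke formula, the law of the cluster therefore has, on finite sets, the density
\[
Z(\cC)=\exp\Big(\sum_{x\in\cC\setminus\{0\}}\psi(x)-\beta\int_U(e^{\psi}-1)\Big)
\]
with respect to its law under $\P_\beta$. Pairing $\cC$ with $-\cC$ removes the terms linear in $a$. Indeed, since $|a|\ell\to0$, every slow set satisfies
\begin{align*}
\log\sqrt{Z(\cC)Z(-\cC)}&=\sum_{x\in\cC\setminus\{0\}}\big(b-\tfrac12r^2|x|^2\big)-\beta\int_U\big(e^{b-r^2|x|^2/2}\cosh(a\cdot x)-1\big)\dd x\\
&\ge-C(|b|+r^2+|a|^2)\,I(\cC)\ \ge\ -C-C\kappa\log t .
\end{align*}
Both $\P_\beta$ and slowness are invariant under $\cC\mapsto-\cC$. By the arithmetic--geometric mean inequality, the cluster of $w$, seen from $w$, is slow with probability at least $ct^{-3-C\kappa}$. Fix $\kappa$ so small that this exceeds $t^{-4}$ for large $t$.

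\medskip
\noindent\textbf{Step two: independent trials.}
For $z\in\mathcal S$, let $X_z$ count the Poisson points $w$ with $|w-z|\le1/2$ whose cluster, seen from $w$, is slow. Step one applies on a part of this ball of volume at least $c/t$, so the Mecke formula gives $\E X_z\gtrsim t^{-5}$. The points counted all lie in one cluster, so $X_z\le A_0t$. Hence $\P(X_z>0)\gtrsim t^{-6}$.

The event $\{X_z>0\}$ depends only on the process in the ball of radius $\ell$ about $z$. We can centre at least $c(\rho/\ell)^{d-1}\gtrsim t^{(d-1)/6}$ disjoint such balls on $\mathcal S$. As $(d-1)/6>6$, independence shows that the number of them with $X_z>0$ tends to infinity in probability. Each contains its own component with $t<T\le2t$. Here $m_0/m_2=d+2$, so this component contributes to $\Lb$ the eigenvalue
\[
\frac{2(d+2)}{r^2T}\in[1,\Lambda],\qquad\Lambda=\frac{3(d+2)}\kappa .
\]
This proves Theorem \ref{thm:high}.\qed

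\subsection{Proof of Proposition \ref{prop:slow}}\label{sec:slow}

We bound $T$ from below by counting cut vertices. This adapts an idea used for critical clusters by Nachmias and Peres \cite{NP} and by Kozma and Nachmias \cite{KN}. Facts (P1)--(P3) and (T1)--(T3) are stated in Appendix \ref{app}.

\medskip
\noindent\textbf{Step one: $\E_\beta[|\cC|\,I]\lesssim\chi^4$.}
Let $\mathsf G(\cdot)=\E_\beta|\cC\cap\cdot\,|$, a symmetric measure of mass $\chi$. By (P3), $\widehat{\mathsf G}=1/(1-\widehat J_\beta)$. In particular $\widehat J_\beta$ is real, and
\[
\widehat{\mathsf G}(0)-\widehat{\mathsf G}(k)=\widehat{\mathsf G}(0)\widehat{\mathsf G}(k)\big(\widehat J_\beta(0)-\widehat J_\beta(k)\big)\le C\chi^2|k|^2 .
\]
Letting $k\to0$ along the axes, Fatou's lemma gives $\int|x|^2\mathsf G(\mathrm dx)\lesssim\chi^2$. By (T3),
\[
\E_\beta[|\cC|\,I]\le\chi\iint(1+|v+x|^2)\,\mathsf G(\mathrm dv)\mathsf G(\mathrm dx)\lesssim\chi^4 .
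\]

\noindent\textbf{Step two: many bottlenecks.}
By (P1), $1/\chi\asymp\beta_c-\beta$. So there is a sequence $\beta\uparrow\beta_c$ along which $-(1/\chi)'\ge c$, that is, $\chi'\ge c\chi^2$. We restrict to this sequence. Let $\cC_1,\cC_2,\dots$ be the components of $\cC\setminus\{0\}$, and let $e_i\ge1$ be the number of neighbours of $0$ in $\cC_i$. Apply (T2), and move the root to the cut vertex by (T1). For $\beta$ close to $\beta_c$, this gives
\begin{equation}\label{eq:piv}
\E_\beta\sum_{i\ne j}|\cC_i||\cC_j|=\beta\chi'-\chi+1\ge c_1\chi^2 .
\end{equation}
On the other hand, for every function $F\ge0$,
\begin{equation}\label{eq:two}
\E_\beta\sum_{i\ne j}e_iF(|\cC_i|)\,|\cC_j|\le C\chi\,\E_\beta F(|\cC|).
\end{equation}
To see this, remove the point $0$. The left side becomes the expected sum of $F(|\cC(x)|)|\cC(y)|$ over Poisson points $x,y$ in the unit ball whose clusters $\cC(x),\cC(y)$ differ. Apply the Mecke formula and condition on $\cC(x)$. The remaining points form a Poisson process outside the $1$-neighbourhood of $\cC(x)$, in which the cluster of $y$ has mean size at most $\chi$. This proves \eqref{eq:two}.

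Let $A$ be a large constant. By (P2) and monotonicity in $\beta$, $\E_\beta[|\cC|;|\cC|<\chi^2/A]\le C\chi/\sqrt A$. So by \eqref{eq:two}, the terms in \eqref{eq:piv} with $\min(|\cC_i|,|\cC_j|)<\chi^2/A$ contribute at most $C\chi^2/\sqrt A$. By \eqref{eq:two} with $F(k)=k$, those with $e_i>A$ contribute at most $C\chi^2/A$. Fix $A$ so that these contributions total at most $c_1\chi^2/2$.

Call $v\in\cC$ a \emph{bottleneck for $y$} if $0$ and $y$ lie in different components of $\cC\setminus\{v\}$, both of size at least $\chi^2/A$, and $v$ has at most $A$ neighbours in the component of $0$. Let $\mathsf b(y)$ be the number of bottlenecks for $y$. Moving the root back by (T1), we obtain
\begin{equation}\label{eq:bott}
\E_\beta\sum_{y\in\cC}\mathsf b(y)\ge c_1\chi^2/2 .
\end{equation}

\noindent\textbf{Step three: $\E_\beta[|\cC|\,T]\gtrsim\chi^4$.}
Suppose $\mathsf b(y)=m\ge1$. List the bottlenecks $v_1,\dots,v_m$ in their order along a simple path from $0$ to $y$, and let $S_i$ be the component of $0$ in $\cC\setminus\{v_i\}$. For $i<j$, the vertex $v_j$ is joined to $y$ without using $v_i$. Thus $v_j\notin S_i$, and so $S_i\subset S_j$. At most $A$ edges leave $S_i$, and they all end at $v_i$. Since the sets are nested, no edge leaves two of them.

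For $\phi=\sum_i\one_{S_i}$, the denominator in the definition of $T$ is therefore at most $Am$. Also $\phi=m$ on $S_1$ and $\phi=0$ outside $S_m$, and both sets have at least $\chi^2/A$ points. So the numerator is at least $\chi^2m^2/(2A)$. Hence $T\ge\chi^2\mathsf b(y)/(2A^2)$ for every $y\in\cC$. Summing over $y$ and using \eqref{eq:bott} proves the claim.

\medskip
\noindent\textbf{Step four: choice of scale.}
We have $\E_\beta[|\cC|T;\,I>A_1T]\le\E_\beta[|\cC|I]/A_1$. For a large constant $A_1$, Steps one and three therefore give $\E_\beta[|\cC|T;\,I\le A_1T]\gtrsim\chi^4$. Since $|\cC|\le I$, it follows that
\[
\E_\beta[T^2;\,I\le A_1T]\to\infty
\]
along our sequence. Put $A_0=2A_1$. Suppose the inequality of the proposition failed for all $\beta$ and all $t=2^j$ with $j\ge j_0$. Then this expectation would be at most $4^{j_0}+\sum_{j\ge j_0}4^{j+1}8^{-j}$ for every $\beta$, a contradiction.\qed

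\appendix
\section{Background on continuum percolation}\label{app}

These facts are used only for Theorem \ref{thm:high}. The notation is that of Section \ref{sec:high}, and $\mathsf G=\delta_0+\beta\tau_\beta(x)\dd x$, where $\tau_\beta(x)$ is the probability that points added at $0$ and $x$ are connected.

\paragraph{Mean-field behaviour.} For each sufficiently large $d$, the following hold, uniformly in $\beta\in[\beta_c/2,\beta_c)$.
\begin{itemize}
\item[(P1)] $\chi\asymp(\beta_c-\beta)^{-1}$ \cite[Theorem 1.3]{HHLM}.
\item[(P2)] $\P_{\beta_c}(|\cC|\ge k)\le Ck^{-1/2}$ for all $k\ge1$ \cite[Theorem 1.12 and Section 1.2]{CD}.
\item[(P3)] $\mathsf G=\delta_0+J_\beta*\mathsf G$ for a real function $J_\beta$ with $\int(1+|x|^2)|J_\beta(x)|\dd x\le C$. This is the lace expansion of \cite{HHLM}, in the form of \cite[(1.15) and Lemma 1.7]{DL}.
\end{itemize}

\paragraph{Standard tools.} For $\beta<\beta_c$, the Mecke formula, the Margulis--Russo formula and the BK inequality (see \cite[Section 2]{HHLM}) give the following.
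\begin{itemize}
\item[(T1)] \emph{Moving the root.} If $\Phi\ge0$ is invariant under translating all its arguments together, then
\[
\E_\beta\sum_{v\in\cC}\Phi(\cC,0,v)=\E_\beta\sum_{x\in\cC}\Phi(\cC,x,0).
\]
\item[(T2)] \emph{Russo's formula.} The function $\chi$ is locally absolutely continuous, and for almost every $\beta$,
\[
\beta\chi'=\chi-1+\E_\beta\sum_{y\in\cC}\#\big\{v\in\cC\setminus\{0,y\}:\text{removing $v$ separates $0$ from $y$}\big\}.
\]
\item[(T3)] \emph{The tree-graph inequality} of Aizenman and Newman \cite{AN}. For $F\ge0$,
\[
\E_\beta\sum_{x,y\in\cC}F(x)\le\chi\iint F(v+x)\,\mathsf G(\mathrm dv)\mathsf G(\mathrm dx).
\]
Indeed, some vertex $v$ is joined to $0$, $x$ and $y$ by three paths, possibly of length zero, that meet only at $v$. The Mecke formula and the BK inequality give one factor $\mathsf G$ for each path.
\end{itemize}

\end{document}
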